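# Watermarks Without the Walk: A Short Proof of the Impossibility Theorem for Strong Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Edelman, Francati, Venturi, Ateniese and Barak (2023) state that a universal adversary, aided by a quality oracle and a perturbation oracle, can erase any secret-key watermark without lowering quality. Their argument analyzes a random walk. We prove their formal theorem in four sentences, with fewer hypotheses and at least the same success probability. Our adversary returns the first response of maximum quality. That response does not depend on the key, so detecting it is a false positive.

The formal theorem limits only perturbation queries, and our adversary makes none. It does search the whole output space with the quality oracle. We show that this cost is unavoidable: on some instances satisfying all the hypotheses, any universal adversary needs as many queries, up to a constant factor. Thus the efficiency asserted in the informal version of the theorem fails in general. We locate the gap in the original argument, and briefly prove efficient versions that avoid it.

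## 1 Introduction

A watermarking scheme alters a generative model so that the holder of a secret key can recognize its responses. The scheme is *strong* if an attacker cannot escape detection while keeping the quality of the response. Zhang et al. (2023), cited below as WITS, gave a general impossibility theorem for such schemes. It appears informally as their Theorem 1, in simplified form as their Theorem 2, and in full as their Theorem 6.

**The assumptions in brief.** The attacker can evaluate a quality score $\mathsf Q(x,y)$ for any prompt $x$ and response $y$. It can also call a perturbation oracle $\mathsf P$, whose random edits often preserve quality and induce a mixing walk on the high-quality responses. The WITS proof runs this walk. It uses one lemma for the starting quality, a second for the number of accepted edits, and a third for convergence to stationarity.

### 1.1 Theoretical Result

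None of these ingredients is needed.

**Theorem 1 (Main result, informal).** *If a scheme has false positive rate $\epsilon_{\sf pos}$, then Algorithm 1 never lowers quality, and it escapes detection with probability at least $1-\epsilon_{\sf pos}$. This implies Theorems 2 and 6 of WITS for every choice of their parameters.*

> **Algorithm 1: The attack**
>
> **Input:** a prompt $x$, a watermarked response $y$, and the oracle $\mathsf Q$.
>
> **Output:** the first $z$, in a fixed ordering of the output space $\mathcal Y$, that maximizes $\mathsf Q(x,z)$.

The formal statement and the entire proof are in Section 4.2.

Algorithm 1 makes $|\mathcal Y|$ quality queries, so it is **not efficient**. The formal theorems of WITS allow this, but their informal theorem and their discussion also assert efficiency. We do not prove that stronger assertion, because it is false under the stated hypotheses: $\Omega(|\mathcal Y|)$ queries can be necessary even when the walk mixes in $O(\log|\mathcal Y|)$ steps (Theorem 3). Efficient attacks do exist under an extra hypothesis, or if a small loss of quality is allowed (Theorem 4). The main proof uses neither of these two results.

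### 1.2 A Thought Experiment

Suppose an assignment has ten acceptable essays, graded 1 to 10 and hidden among a vast number of worthless strings. The key selects one of the ten. The watermarked model always writes that essay, and the detector flags only that essay. The false positive rate is $1/10$.

Give the attacker an editor that leaves an essay alone at least half the time, often makes it worse, and very rarely improves it. Above any grade threshold, the resulting walk mixes quickly, since it sinks to the lowest permitted grade. But the attacker's threshold is the grade of the essay it received. The walk therefore converges, essentially, to the watermarked essay itself.

The walk forgets its starting point but remembers its threshold, and the threshold can reveal the key. Maximizing quality removes this dependence, and it removes the need for a walk as well.

## 2 Related Work

**Random-walk attacks.** The model, the main statement and the walk attack are due to WITS, and we know of no other proof of their theorem. Harel-Canada et al. (2025) test its assumptions experimentally, finding slow mixing and unreliable quality oracles. Our lower bound holds with fast mixing and an exact quality oracle. G. Zhang et al. (2025) analyze a walk on equivalent programs. Their walk remembers its equivalence class, and they add a "distribution consistency" assumption to control this. Case (a) of our Theorem 4 plays a similar role for the quality threshold.

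**Attacks that ignore the input.** The principle behind our proof is known. Zhao et al. (2024, Section 3.3) observe that a low false positive rate rules out robustness to input-independent channels. Francati et al. (2025, Section 3.2) make the same point for constant tampering functions. Harel-Canada et al. (2025, Section 2) note that an attacker as capable as the model can simply answer the prompt afresh. The thought experiment in WITS (Section 1.3) also seeks to single out one good response, by hashing, and Sato et al. (2023) give an erasing function with no efficiency guarantee in a different, metric model. What we add is that this principle yields the full formal WITS theorem, at a worst-case query cost that cannot be substantially improved.

**Related tools.** The appendices use Doeblin's minorization argument (see Levin and Peres, 2017) and an identical-until-bad comparison (see Bellare and Rogaway, 2006). Inequality (4) is a form of the maximal-leakage bound of Issa, Esposito and Gastpar (2019, Theorem 2). Using the key itself as the response is a familiar example; see Kim et al. (2026, Proposition 4). We give each argument directly.

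## 3 Secret-Key Watermarking Schemes for Generative Models

The definitions in this section and in Section 4.1 are those of WITS.

### 3.1 Generative Models

Let $\mathcal X$ be the set of prompts and $\mathcal Y$ the set of responses. WITS use $\mathcal Y$ as the vertex set of a finite graph, so we take it to be finite and fix an ordering of it. Appendix A covers infinite sets of strings.

**Definition 1 (Models and quality).** A *generative model* is an efficient randomized algorithm $\mathsf M:\mathcal X\to\mathcal Y$. A *quality function* is a deterministic map $\mathsf Q:\mathcal X\times\mathcal Y\to[0,1]$.

### 3.2 Secret-Key Watermarking Schemes

**Definition 2 (Schemes and false positives).** A *watermarking scheme* $\Pi$ for a class $\mathcal M$ of models consists of two efficient algorithms. The randomized algorithm $\mathsf{Watermark}(\mathsf M)$ produces a key $k$ and a model $\mathsf M_k$. The deterministic algorithm $\mathsf{Detect}_k(x,z)$ returns a bit. The scheme has *false positive rate* $\epsilon_{\sf pos}$ if, for all fixed $\mathsf M\in\mathcal M$, $x\in\mathcal X$ and $z\in\mathcal Y$,

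$$\Pr_k[\mathsf{Detect}_k(x,z)=1]\le\epsilon_{\sf pos}.\tag{1}$$

**Definition 3 (Erasure attack).** Draw $(k,\mathsf M_k)\gets\mathsf{Watermark}(\mathsf M)$, then $y\gets\mathsf M_k(x)$, then $y'\gets\mathsf A(x,y)$. The adversary $\mathsf A$ *succeeds* if

$$\mathsf{Detect}_k(x,y')=0\quad\text{and}\quad\mathsf Q(x,y')\ge\mathsf Q(x,y).$$

It *$\epsilon$-breaks* $\Pi$ if it succeeds with probability at least $\epsilon$ for all $\mathsf M\in\mathcal M$ and $x\in\mathcal X$.

By a *universal* adversary we mean a single oracle algorithm. It may know the spaces and the numerical parameters, but it has no description of the scheme, the model or the oracles.

## 4 Impossibility Result

### 4.1 Assumptions and Discussion

The following notions are needed to state the theorem, though not to prove it.

**Definition 4 (Perturbation oracle).** A randomized oracle $\mathsf P:\mathcal X\times\mathcal Y\to\mathcal Y$ is *$\epsilon_{\sf pert}$-preserving* if, for all $x$ and $u$,

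$$\Pr[\mathsf Q(x,\mathsf P(x,u))\ge\mathsf Q(x,u)]\ge\epsilon_{\sf pert}.$$

**Mixing condition.** Fix $x$, and write $P(u,z)=\Pr[\mathsf P(x,u)=z]$ and $V_q=\{z:\mathsf Q(x,z)\ge q\}$. The *walk at threshold $q$* is the Markov chain on $V_q$ with transition matrix

$$K_q(u,z)=P(u,z)/P(u,V_q).$$

When this chain is irreducible and aperiodic, let $\pi_q$ be its stationary distribution. Let $t_{x,q}$ be a number of steps after which it is within $\epsilon_{\sf dist}$ of $\pi_q$ from every start. WITS take $t_{x,q}$ asymptotically larger than

$$\frac1{1-g}\log\frac1{\pi_{\min}\,\epsilon_{\sf dist}},\tag{2}$$

where $g$ is the largest modulus of a nontrivial eigenvalue of $K_q$, and $\pi_{\min}$ is the smallest entry of $\pi_q$.

**Quality percentile.** For $v\in[0,100]$, let $q_{\min}$ be the minimum, over $\mathsf M$ and $x$, of the $v$-th percentile of the quality of a watermarked response.

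We measure distance in the $\ell_1$ norm and weight percentiles by probability, so that $\Pr[\mathsf Q(x,y)\ge q_{\min}]\ge1-v/100$. These two conventions play no role in the next proof.

### 4.2 The Impossibility Result and Its Proof

**Theorem 2 (WITS, Theorem 6).** *Let $\Pi$ be a watermarking scheme for $\mathcal M$, with quality function $\mathsf Q$ and perturbation oracle $\mathsf P$. Let $v\in[0,100]$ and $\epsilon_{\sf dist}\in[0,1]$, and let $t_{\sf err}\ge0$ be an integer. Suppose that:*

1. *$\Pi$ has false positive rate $\epsilon_{\sf pos}$;*
2. *$\mathsf P$ is $\epsilon_{\sf pert}$-preserving;*
3. *for all $x$ and all $q\in[q_{\min},1]$, the walk at threshold $q$ is irreducible and aperiodic.*

*Put $m=\max_{x,\,q\in[q_{\min},1]}t_{x,q}$, $t=m+t_{\sf err}$, and $\beta=\Pr[\mathrm{Bin}(t,\epsilon_{\sf pert})\ge m]$. Then a universal adversary with oracles $\mathsf P$ and $\mathsf Q$, making at most $t$ queries to $\mathsf P$, $\epsilon$-breaks $\Pi$ with*

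$$\epsilon=\Big(1-\frac v{100}\Big)(1-\epsilon_{\sf pos})(1-\epsilon_{\sf dist})\,\beta.\tag{3}$$

**Proof.** The adversary evaluates $\mathsf Q(x,\cdot)$ on $\mathcal Y$ and returns the first maximizer $y^*$, making no query to $\mathsf P$. By maximality, $\mathsf Q(x,y^*)\ge\mathsf Q(x,y)$. Since $y^*$ is determined by $x$ and $\mathsf Q$, we may apply (1) with $z=y^*$, so $\mathsf{Detect}_k(x,y^*)=0$ with probability at least $1-\epsilon_{\sf pos}$. This is at least $\epsilon$, because the other factors in (3) lie in $[0,1]$. ∎

Only Condition 1 was used. We therefore also obtain the simplified statements of WITS, with better constants.

**Corollary 1.** *Algorithm 1 $(1-\epsilon_{\sf pos})$-breaks every scheme with false positive rate $\epsilon_{\sf pos}$. In particular, Theorem 2 of WITS holds with $1-\epsilon_{\sf pos}$ in place of approximately $(1-\epsilon_{\sf pos})/2$, and their Corollary 1 holds with $9/10$ in place of approximately $9/20$.*

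## 5 The Cost of the Attack

### 5.1 Exhaustive Search Is Necessary

The WITS adversary makes only $t+1$ quality queries, so their argument appears to prove more than Theorem 2. The gap is in its last step (item 3 at the end of their Appendix C.1), which treats $\pi_{q_0}$ as independent of the key. Each fixed $\pi_q$ is indeed independent of the key. However, $q_0=\mathsf Q(x,y)$ is computed from the watermarked response, and it can depend on the key.

The next theorem shows that no other efficient adversary can close this gap.

**Theorem 3 (Query lower bound).** *Let $2\le N\le2^n$. There is a family of instances $(\mathsf M,\Pi,\mathsf Q,\mathsf P)$, with a single prompt and $\mathcal Y=\{0,1\}^n$, such that:*

1. *Every instance satisfies Conditions 1–3 for every $v$, with $\epsilon_{\sf pos}=1/N$ and $\epsilon_{\sf pert}=1/2$. Both the mixing times and the quantities (2) are $O\big(N(n+\log(1/\epsilon_{\sf dist}))\big)$.*
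2. *On a uniformly random instance, any adversary making at most $T$ queries in total to $\mathsf P$, $\mathsf Q$ and $\mathsf M_k$ succeeds with probability at most $(T+1)(N+1)/2^n$.*

The proof, in Appendix B, formalizes Section 1.2.

Taking $N=10$ gives exactly the parameters of Corollary 1 of WITS. A universal adversary that succeeds with probability even $0.4$ then needs at least $|\mathcal Y|/28-1$ queries. Algorithm 1 is therefore optimal in the worst case, up to a constant factor.

Alternatively, take $N=n$, $v=0$, $\epsilon_{\sf dist}=1/n$, $m=n^3$ and $t=4n^3$. The value (3) tends to $1$, yet every adversary with polynomially many queries has exponentially small success probability. This refutes the efficient reading of the theorem.

### 5.2 When a Short Walk Suffices

Fix $\mathsf M$ and $x$. Let $E$ be the event $\mathsf Q(x,y)\ge q_{\min}$, and let $p=\Pr[E]\ge1-v/100$. On $E$, choose a threshold $\theta\in[q_{\min},\mathsf Q(x,y)]$ as a function of $\mathsf Q(x,y)$.

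The *walk attack* starts at $y$, repeatedly calls $\mathsf P$ on its current response, and accepts each proposal of quality at least $\theta$. It returns the $m$-th accepted proposal. It aborts if $E$ fails or if $t$ calls do not suffice. This is the WITS attack with an adjustable threshold, stopped after a fixed number of acceptances. It makes at most $t$ queries to $\mathsf P$ and $t+1$ to $\mathsf Q$.

**Theorem 4 (Efficient versions).** *Assume Conditions 1–3, with $\epsilon_{\sf pert}>0$. The walk attack returns an undetected response of quality at least $\theta$ with probability at least*

$$\beta\,\big(p\,(1-\epsilon_{\sf dist}/2)-\Lambda\,\epsilon_{\sf pos}\big),$$

*where one may take:*

- *(a) $\Lambda=p$, if $\mathsf Q(x,y)$ is independent of $k$;*
- *(b) $\Lambda=L$, if $\theta$ takes at most $L$ values;*
- *(c) $\Lambda=(1+\ln(1/\mu_{\min}))/\epsilon_{\sf pert}$, if $P$ is reversible with respect to a distribution $\mu$ on $\mathcal Y$ whose smallest entry is $\mu_{\min}>0$.*

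The proof is in Appendix C.

**On recovering the original bound.** Case (a) supplies the independence on which the original argument relies. With $\theta=\mathsf Q(x,y)$ and $\epsilon_{\sf pos}\le1/2$, it gives the full value (3), since then

$$1-\epsilon_{\sf dist}/2-\epsilon_{\sf pos}\ge(1-\epsilon_{\sf pos})(1-\epsilon_{\sf dist}).$$

For $1/2<\epsilon_{\sf pos}<1$, it suffices to choose $m$ for mixing accuracy $2(1-\epsilon_{\sf pos})\epsilon_{\sf dist}$.

**On quality degradation.** Case (b) needs no extra hypothesis if a quality loss of $\gamma$ is tolerated. Round $\mathsf Q(x,y)$ down to the grid $q_{\min}+\gamma\mathbb Z$, so that $L\le1+1/\gamma$.

## 6 Concluding Remarks

The formal impossibility theorem follows from applying the false positive guarantee to one response. Under its hypotheses, mixing does not reduce the worst-case number of queries by more than a constant factor. Mixing does give an efficient attack once the threshold reveals little about the key.

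The oracles in our lower bound are artificial. The bound does not contradict the experiments in WITS, and it is no evidence that deployed watermarks are robust.

# Appendices

## A Questions and Answers

**What if $\mathcal Y$ is an infinite set of strings?** The hypothesis of WITS at $q=1$ refers to a stationary distribution on $V_1$, so $V_1$ is nonempty. The adversary can enumerate $\mathcal Y$ and stop at the first string of quality $1$. If that hypothesis is instead read as vacuous for empty graphs, the adversary can maximize over all strings up to a bound on the length of responses to $x$. The proof needs only a finite search set that contains $y$ and does not depend on the key.

**What if the adversary may depend on $\mathsf Q$?** Then the maximizers can be supplied as advice, and the same proof works with no queries at all. Theorem 3 concerns adversaries that learn about $\mathsf Q$ and $\mathsf P$ by querying them, as the WITS adversary does.

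## B Proof of Theorem 3

**The instances.** An instance is given by a tuple $(s_1,\dots,s_N)$ of distinct strings in $\{0,1\}^n$. We omit the prompt from the notation.

- The quality of $s_i$ is $i/N$. Every other string has quality $0$.
- The class $\mathcal M$ contains one model $\mathsf M$, which outputs a uniformly random $s_i$.
- $\mathsf{Watermark}$ runs $\mathsf M$ once and uses the result as the key $k$. The model $\mathsf M_k$ always outputs $k$, and $\mathsf{Detect}_k(z)=1$ exactly when $z=k$.
- On input $s_\ell$, the oracle $\mathsf P$ draws $j$ uniformly from $\{1,\dots,N\}$. If $j<\ell$, it returns $s_j$ with probability $1/2$. If $j>\ell$, it returns $s_j$ with probability $2^{-n}$; we call this an *upward move*. In all other cases, and on all other strings, it returns its input.

**Part 1.** A fixed string equals the key with probability at most $1/N$, and $\mathsf P$ returns its input with probability at least $1/2$. This gives Conditions 1 and 2.

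Every watermarked response has quality at least $1/N$, so $q_{\min}\ge1/N$. For $q\in[q_{\min},1]$ we therefore have $V_q=\{s_a,\dots,s_N\}$ for some $a$. All $u,z\in V_q$ satisfy

$$K_q(u,z)\ge P(u,z)\ge2^{-n}/N.$$

Hence Condition 3 holds, and $\pi_{\min}\ge2^{-n}/N\ge4^{-n}$.

Moreover, $K_q(u,s_a)\ge1/(2N)$ for every $u\in V_q$. Thus

$$K_q=\tfrac1{2N}J+\big(1-\tfrac1{2N}\big)R,$$

where $R$ is stochastic and each row of $J$ is the point mass at $s_a$. If the entries of a complex row vector $w$ sum to zero, then $wJ=0$, and so

$$\|wK_q\|_1\le\big(1-\tfrac1{2N}\big)\|w\|_1.$$

Applied to differences of distributions, this bounds the mixing time by $\lceil2N\ln(2/\epsilon_{\sf dist})\rceil$. A left eigenvector with eigenvalue other than $1$ also has sum zero, so $g\le1-1/(2N)$. Together with the bound on $\pi_{\min}$, this gives the claimed bound on (2).

**Part 2.** Choose the tuple uniformly at random. The key is $s_i$, where $i$ is uniform and independent of the tuple. Condition on $i$ and on $s_1,\dots,s_i$. Queries to $\mathsf M_k$ only repeat the adversary's input $s_i$. The adversary succeeds exactly when its output lies in

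$$H=\{s_{i+1},\dots,s_N\}.$$

We may assume $i<N$, since otherwise $H$ is empty. Any fixed string lies in $H$ with probability at most $(N-i)/(2^n-i)\le N/2^n$.

Run the adversary a second time, for at most $T$ queries, against modified oracles. Use the same coins for the adversary and for $\mathsf P$. On $s_1,\dots,s_i$ the modified oracles act as before, except that every upward move is cancelled and the input is returned. Every other string is given quality $0$ and is left unchanged by perturbation.

This second run is independent of $H$. The two runs coincide unless the second run cancels an upward move or queries a string in $H$. So the real run can succeed only if one of the following occurs in the second run:

- An upward move is cancelled. This has probability at most $T2^{-n}$.
- A query or the output lies in $H$. This has probability at most $(T+1)N2^{-n}$.

The sum is at most $(T+1)(N+1)2^{-n}$. ∎

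## C Proof of Theorem 4

**Reaching the stationary distribution.** Condition on a pair $(k,y)$ for which $E$ holds, and let the walk run with no query limit. At a state $u\in V_\theta$, the acceptance probability is $a=P(u,V_\theta)\ge\epsilon_{\sf pert}$. The next acceptance takes exactly $r$ calls and lands at $z\in V_\theta$ with probability

$$(1-a)^{r-1}P(u,z)=(1-a)^{r-1}a\cdot K_\theta(u,z).$$

Thus the accepted states form a Markov chain with matrix $K_\theta$. Given these states, the waiting times are independent geometric variables with parameters at least $\epsilon_{\sf pert}$. So, whatever the accepted states are, the first $m$ acceptances fit within $t$ calls with probability at least $\beta$.

The $m$-th accepted state has quality at least $\theta$, and its law is within total variation distance $\epsilon_{\sf dist}/2$ of $\pi_\theta$. Extend each $\pi_q$ by zero outside $V_q$. Averaging over $(k,y)$, the attack returns an undetected response with probability at least $\beta\,(p(1-\epsilon_{\sf dist}/2)-\eta)$, where

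$$\eta=\sum_{z\in\mathcal Y}\mathbb E\big[\mathbf 1_E\,\pi_\theta(z)\,\mathsf{Detect}_k(x,z)\big].$$

**Bounding detection.** It remains to show that $\eta\le\Lambda\epsilon_{\sf pos}$.

In case (a), $\mathbf 1_E\,\pi_\theta(z)$ is a function of $\mathsf Q(x,y)$ and hence independent of $k$. Each expectation factors, and (1) gives $\eta\le p\,\epsilon_{\sf pos}$.

Without independence, (1) still gives

$$\eta\le\epsilon_{\sf pos}\sum_z\max_q\pi_q(z),\tag{4}$$

where $q$ ranges over the possible values of $\theta$. In case (b), replacing the maximum by a sum gives $\eta\le L\epsilon_{\sf pos}$.

In case (c), the quantity $\mu(u)P(u,V_q)K_q(u,z)=\mu(u)P(u,z)$ is symmetric in $u,z\in V_q$. Hence $\pi_q(z)$ is proportional to $\mu(z)P(z,V_q)$ on $V_q$. Since $\epsilon_{\sf pert}\le P(u,V_q)\le1$ for all $u\in V_q$,

$$\pi_q(z)\le\frac{\mu(z)}{\epsilon_{\sf pert}\,\mu(V_q)}.$$

List $\mathcal Y$ as $z_1,z_2,\dots$ in nonincreasing order of quality, and put $S_j=\mu(z_1)+\dots+\mu(z_j)$. If $z_j\in V_q$, then $\mu(V_q)\ge S_j$. Therefore

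$$\epsilon_{\sf pert}\sum_z\max_q\pi_q(z)\le\sum_j\frac{\mu(z_j)}{S_j}\le1+\sum_{j\ge2}\ln\frac{S_j}{S_{j-1}}\le1+\ln\frac1{\mu_{\min}}.$$

Substituting into (4) completes the proof. ∎
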